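# (Machine) Learning Impulse Responses at Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

How fast must the number of random draws behind a band of impulse responses grow with the number of horizons, $H$, that the band displays? For the band formed by the pointwise minimum and maximum of the draws, the known guarantees are linear in $H$. We show that if the autoregressive coefficients are drawn from a bounded density on a bounded region of any shape, then $(1+o(1))\log_2(H)/\epsilon$ draws keep the misclassification error below $\epsilon$ with probability $1-\delta$. The leading constant involves neither the size of the model nor the density. It is attained whenever $\epsilon$ lies below an explicit threshold determined by the dominant roots of the draws. Above the threshold, finitely many draws handle all horizons at once. When every draw has complex dominant roots we also find the second-order term. Finally, for the identified set at a fixed reduced form, we obtain the exact worst-case order of the number of orthogonal matrices needed to learn all horizons. (JEL-Classification: C15, C32)

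## 1 Introduction

A set of impulse responses from a structural vector autoregression (SVAR) is usually reported by simulation. The econometrician takes $M$ draws from a distribution $P$ on a parameter set $S$ and plots the smallest and largest response at each horizon. Montiel Olea and Nesbit (2021), henceforth MN, judge this band by its *misclassification error*, the probability that one more draw would leave it. For a band with $d$ coordinates, they show that $\exp(1)(2d+\ln(1/\delta))/\epsilon$ draws bring the error below $\epsilon$ with probability $1-\delta$. They also show that order $d/\epsilon$ cannot be avoided in general. Read and Zhu (2026), for example, use the upper bound to choose $M=20{,}713$.

A plot of $J$ responses over $H$ horizons has $d=JH$, so the recommendation is linear in $H$. Yet extending the plot adds no parameters to the model. Moreover, the lower bound of MN uses a distribution with atoms at the $2d$ extreme points of the region, which is unlike the samplers used in practice. This paper asks what a long horizon costs when $P$ has a density.

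The linear dependence also appears in related work. The band solves a linear program in its $2d$ endpoints, so Theorem 1 of Campi and Garatti (2008) gives

$$\Pr(\text{error}>\epsilon)\le \Pr(\mathrm{Bin}(M,\epsilon)<2d),\tag{1}$$

a formula that goes back to the tolerance regions of Wald (1943). It calls for about $2d/\epsilon$ draws, and it is the best advance guarantee we know of for this band.¹

**A LOGARITHMIC LAW:** Suppose the autoregressive coefficients vary across draws, as they do in a credible set or a shotgun plot. Under a bounded density, we show that $2d$ can be replaced by $\log_2 H$, uniformly over the shape of $S$ (Theorem 1). We also identify a number $\epsilon^*(P)\in[0,1]$ such that, as $H\to\infty$, the required number of draws is

$$(1+o(1))\,\frac{\log_2 H}{\epsilon}\quad\text{if }\epsilon<\epsilon^*(P),\qquad\qquad O(1)\quad\text{if }\epsilon>\epsilon^*(P).$$

The threshold is exactly the error that remains at an infinite horizon as the number of draws grows (Theorem 2).² If all draws have complex dominant roots, the substitution of $\log_2H$ for $2d$ in (1) is accurate to second order (Theorem 3).

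**IDENTIFIED SETS:** Suppose instead that the reduced form is fixed and only an orthogonal matrix is drawn. With three or more variables, all horizons can then be learned at once. The worst-case number of draws has order $\epsilon^{-1}\ln(1/\epsilon)$, $\epsilon^{-3/2}$ or $\epsilon^{-2}$, depending on the dominant root and the number of variables (Theorem 4). Here the contribution is a reduction to random convex hulls in one or two dimensions. The estimates for those hulls follow Rényi and Sulanke (1963), Efron (1965) and Valtr (1995).

**OUTLINE:** The logarithmic law is developed in Section 2. Section 3 discusses shotgun plots and identified sets, and Section 4 states the limits of the results. All proofs are in Appendix A.

¹ Zhang et al. (2015) reduce the dimension in bounds like (1) when the constraints depend on the random parameter in a structured way, for example affinely. Campi and Garatti (2018) and Dietrich et al. (2025) certify the error after the draws are made, which does not tell us how many will be needed. Huang et al. (2026) get a horizon-free guarantee by calibrating one scalar that inflates a tube around predicted trajectories. Such a tube, unlike the band studied here, can extend beyond the values that the region attains.

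² The fact that an envelope of finitely many random curves can miss almost every other curve is known in other models as degeneracy of band depth; see Chakraborty and Chaudhuri (2014). Excluding worst cases by a density bound is in the spirit of smoothed analysis (Spielman and Teng (2004)).

## 2 Theory

Consider the $n$-variable model

$$y_t=\mu+A_1y_{t-1}+\dots+A_py_{t-p}+B\varepsilon_t,$$

and write $A=(A_1,\dots,A_p)$ and $\theta=(A,B)$. Let $F(A)$ be the companion matrix, of size $N=np$. We call its eigenvalues the *roots*. Let $\Psi_h(A)$ be the upper-left $n\times n$ block of $F(A)^h$. Fix $J\le n^2$ variable-shock pairs $j=(i,l)$, with responses

$$\lambda_{j,h}(\theta)=e_i'\Psi_h(A)Be_l,\qquad h=0,1,2,\dots$$

Let $\theta_1,\theta_2,\dots$ be i.i.d. draws from $P$, and let $\Pr$ denote probability over these draws. The band built from the first $M$ draws *misses* $\theta$ at horizon $h$ if, for some $j$,

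$$\lambda_{j,h}(\theta)\notin\Big[\min_{m\le M}\lambda_{j,h}(\theta_m),\ \max_{m\le M}\lambda_{j,h}(\theta_m)\Big].$$

Otherwise it *covers* $\theta$ at $h$. For $H\in\mathbb N\cup\{\infty\}$ and $\epsilon,\delta\in(0,1)$, define

$$L_{M,H}=P(\theta\text{ is missed at some }h<H),$$

$$m_P(\epsilon,\delta,H)=\inf\{M:\Pr(L_{M,H}<\epsilon)\ge1-\delta\}.$$

When $P(S)=1$, $L_{M,H}$ is the error that MN use to define learning from the inside. It is nonincreasing in $M$ and nondecreasing in $H$.

Fix a closed ball $\mathcal A\subset\mathbb R^{n^2p}$, a compact set $\mathcal B$ of invertible matrices, and $K<\infty$.

**Assumption 1.** *$P$ is a distribution on $\mathcal A\times\mathcal B$, and $P\le K\,(\mathrm{Leb}\otimes\nu)$ for some probability measure $\nu$ on $\mathcal B$.*

Let $\mathcal P$ be the class of such distributions. We require no smoothness of the density or of its support, and no stationarity. The matrix $B$ may be triangular or even constant. Unless stated otherwise, constants depend only on $(n,p,\mathcal A,\mathcal B,K)$, and $C$ may change from line to line.

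### 2.1 Learning with logarithmically many draws

**Theorem 1.** *There are $C<\infty$ and $\gamma>0$ such that, for all $P\in\mathcal P$ and all $M,H\in\mathbb N$,*

$$\Pr\Big(L_{M,H}>\frac{\log_2H}{M}+CM^{-\gamma}\Big)\le Ce^{-\sqrt M}.$$

*Proof.* In Appendix A.3. □

To explain the base 2, we need the long-run form of a response. Almost every $\theta$ has, up to conjugation, a single root of largest modulus. Write it as $\rho e^{\mathrm i\omega}$ with $\rho>0$ and $\omega\in[0,\pi]$. Appendix A.1 shows that

$$\lambda_{j,h}(\theta)=a_j\rho^h\,(g_{j,h}+\xi_{j,h}),\qquad g_{j,h}=\cos(h\omega+\phi_j),\tag{2}$$

where $a_j>0$ and $\xi_{j,h}\to0$ as $h\to\infty$. We call $\rho$ the *persistence* of $\theta$. We call $\theta$ *cyclical* if $0<\omega<\pi$, and write $\mathcal C$ for the set of cyclical points. Outside $\mathcal C$, $g_{j,h}$ equals $\pm1$ and depends on $h$ only through its parity.

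Informally, at a long horizon a draw can leave the band only if every more persistent draw has the opposite sign. If $k$ of those draws are cyclical, this happens at about one horizon in $2^k$. With $H$ horizons available, it is the $\log_2H$ most persistent cyclical draws that are exposed.

### 2.2 When the logarithm is necessary

Draws with a real dominant root keep their sign at all long horizons of a given parity. A pair of them with opposite signs therefore encloses every less persistent draw at those horizons. This suggests the following threshold.

**Definition 1** (Error floor). *For a response $j$, a sign $s\in\{-1,1\}$ and a parity $\tau\in\{0,1\}$, let*

$$\mathcal D_{j,s,\tau}=\{\theta\notin\mathcal C:\ g_{j,h}(\theta)=s\text{ for all }h\equiv\tau \ (\mathrm{mod}\ 2)\}.$$

*Let $\rho_{j,s,\tau}$ be the $P$-essential supremum of $\rho$ on this set, or $0$ if the set is null. Put*

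$$\rho_*=\min_{j,s,\tau}\rho_{j,s,\tau},\qquad \epsilon^*(P)=P(\mathcal C\cap\{\rho>\rho_*\}).$$

**Theorem 2.** *There is $C<\infty$ such that the following hold for every $P\in\mathcal P$.*

*(i) For all $M\ge2$, $H\in\mathbb N$ and $0<u\le\epsilon^*(P)$,*

$$\Pr\big(L_{M,H}\ge u-1/M\big)\ \ge\ \Pr\big(\mathrm{Bin}(M,u)\le\log_2H-C\ln M\big)-C/M.$$

*(ii) Almost surely, $L_{M,\infty}\downarrow\epsilon^*(P)$ as $M\to\infty$.*

*Proof.* In Appendix A.4. □

For a fixed number of cyclical draws, Kronecker's theorem implies that every sign pattern eventually occurs. Part (i) needs a quantitative version, in which a prescribed pattern of $k$ signs appears within $2^k$ horizons, up to a factor polynomial in $M$.

**Corollary 1** (Sample complexity). *Let $P\in\mathcal P$ and $\epsilon,\delta\in(0,1)$.*

*(i) With the constants of Theorem 1, for every $\eta\in(0,1)$ and $H\in\mathbb N$,*

$$m_P(\epsilon,\delta,H)\le 1+\max\Big\{\frac{\log_2H}{(1-\eta)\epsilon},\ \Big(\frac{2C}{\eta\epsilon}\Big)^{1/\gamma},\ \ln^2\frac C\delta\Big\}.$$

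*(ii) If $\epsilon<\epsilon^*(P)$, then $m_P(\epsilon,\delta,H)/\log_2H\to1/\epsilon$ as $H\to\infty$.*

*(iii) If $\epsilon>\epsilon^*(P)$, then $m_P(\epsilon,\delta,\infty)<\infty$.*

*Proof.* In Appendix A.4. □

### 2.3 Iso-draw curves at long horizons

The leading term in Corollary 1 does not involve $\delta$. The trade-off between $\epsilon$ and $\delta$, which MN call an iso-draw curve, appears at the next order. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Let $P\in\mathcal P$ satisfy $P(\mathcal C)=1$, and fix $\epsilon\in(0,1)$. There is $C=C(P,\epsilon)$ such that, for all $M\ge2$ and $H\in\mathbb N$,*

$$\left|\Pr(L_{M,H}<\epsilon)-\Phi\Big(\frac{\epsilon M-\log_2H}{\sqrt{\epsilon(1-\epsilon)M}}\Big)\right|\le\frac{C\ln M}{\sqrt M}.$$

*Consequently, for fixed $\delta$ and $H\to\infty$,*

$$m_P(\epsilon,\delta,H)=\frac{\log_2H+\Phi^{-1}(1-\delta)\sqrt{(1-\epsilon)\log_2H}}{\epsilon}+O(\ln\ln H).$$

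*Proof.* In Appendix A.5. □

A normal approximation to (1) gives the same two terms with $2d$ in place of $\log_2H$. In Theorem 3, the region, the density, and the numbers of variables, lags and responses affect only the remainder.

## 3 Applications to SVARs

### 3.1 Shotgun plots and credible sets

Draw $(A,\Sigma)$ from a Gaussian-inverse Wishart posterior. Set $B=\mathrm{chol}(\Sigma)$, possibly multiplied by a uniformly distributed orthogonal matrix. Keep the draw if it lies in a set $S\subseteq\mathcal A\times\mathcal B$ of positive probability. The Gaussian density of $A$ given $B$ is bounded uniformly over $B\in\mathcal B$, so Assumption 1 holds. The set $S$ can combine a posterior density cutoff, a Wald ellipse and sign restrictions.

Suppose $S$ is a sufficiently small neighborhood of an estimate. If the estimate has a simple, strictly dominant real root, then $\epsilon^*(P)=0$ and the whole impulse response function is learnable. If it has a simple, strictly dominant complex pair, then $\epsilon^*(P)=1$. In that case no finite sample covers a positive fraction of the region at all horizons, and Theorem 3 gives the cost of the first $H$.

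Intermediate floors also occur. Take a scalar AR(2) with $B=1$ and coefficients uniform on the stationarity triangle. With real roots $|z_1|>|z_2|$, the leading term of the response is $z_1^h/(1-z_2/z_1)$, which is positive at even horizons. Hence $\rho_*=0$. The triangle has area $4$ and its cyclical part has area $8/3$, so $\epsilon^*(P)=2/3$.

### 3.2 The identified set at a fixed reduced form

Now let $n\ge2$, and fix $A$ and a positive definite $\Sigma$. We track the responses of variables $j=1,\dots,J$ to one shock with impact vector $\Sigma^{1/2}q$, where $q$ is a unit vector. Here $P$ is a distribution for $q$, so Assumption 1 fails.

Let $\sigma$ be the uniform distribution on the unit sphere, and let $\mathcal Q_\alpha$ be the class of distributions $P\le\sigma/\alpha$. If the algorithm of Rubio-Ramírez, Waggoner and Zha (2010) accepts with probability at least $\alpha$, its output has a distribution in $\mathcal Q_\alpha$. This is true for any restrictions, including restrictions on other shocks.

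**Theorem 4.** *For Lebesgue-almost every $A$, every positive definite $\Sigma$, and all $\alpha,\delta\in(0,1)$, the quantity $\sup_{P\in\mathcal Q_\alpha}m_P(\epsilon,\delta,\infty)$ has the following exact order as $\epsilon\to0$.*

| Dominant root | Variables | Number of accepted draws |
|---|---|---|
| real | $n\ge2$ | $\epsilon^{-1}\ln(1/\epsilon)$ |
| complex | $n\ge4$ | $\epsilon^{-3/2}$ |
| complex | $n=3$ | $\epsilon^{-2}$ |
| complex | $n=2$ | infinite |

*Proof.* In Appendix A.6. □

The three-variable case, which is the size of the monetary example in MN, has the slowest finite rate. The proof shows that this rate is attained by uniform sampling from any identified set whose interior meets the plane associated with the dominant roots.

## 4 Conclusion

The linear cost of the horizon in existing guarantees disappears once the autoregressive coefficients are drawn from a bounded density. The number of draws then grows like $\log_2(H)/\epsilon$ below an explicit error floor, and stays bounded above it. At a generic fixed reduced form with at least three variables, it is bounded for every $\epsilon$.

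These results have limits. We have not computed $C$ or $\gamma$, so at a horizon such as sixteen quarters (1) remains the bound to use for a numerical recommendation. The exact growth rate at $\epsilon=\epsilon^*(P)$ is left open. Assumption 1 excludes discrete samplers such as the residual bootstrap, and we have not treated dependent draws. Finally, misclassification error ignores the size of a miss. In a stationary model, the misses that drive Theorem 2 are very small in absolute terms.

## A Appendix A

We write $|E|$ for Lebesgue measure and $\#T$ for cardinality. Throughout, $t$ denotes a number in $(0,1/2]$.

### A.1 Roots of a randomly drawn VAR

Let $\mathcal R_t$ be the set of $\theta$ for which (2) holds with

$$t\le a_j\le1/t,\qquad |\xi_{j,h}|\le t^{-1}e^{-th}\qquad\text{for all }j,h.$$

These sets increase as $t$ decreases.

**Lemma 1.** *There is $\beta>0$ such that, for all $P\in\mathcal P$, all $t$, and all Borel sets $E\subseteq\mathbb R$,*

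$$P(\mathcal R_t^c)\le Ct^\beta,\qquad P(\ln\rho\in E)\le C|E|^\beta,\qquad P(\mathcal C\cap\{\omega\in E\})\le C|E|^\beta.$$

In particular $\rho$ has no atoms, a fact we use freely below.

*Proof.* We use two published tools. The first is the inequality of Brudnyi and Ganzburg (1973). For a nonzero real polynomial $Q$ of degree at most $k$, where $k\ge1$,

$$|\{A\in\mathcal A:|Q(A)|\le x\}|\le4n^2p\,|\mathcal A|\,\big(x/\sup\nolimits_{\mathcal A}|Q|\big)^{1/k}.\tag{3}$$

The second is a list of standard facts about semialgebraic sets and functions (Bochnak, Coste and Roy (1998)):

- A semialgebraic function $f$ satisfies $Q(A,f(A))=0$ for some nonzero polynomial $Q$.
- After removing a null semialgebraic set, the domain of $f$ is open and $f$ is $C^1$, with semialgebraic partial derivatives.
- A semialgebraic set with empty interior is null.
- The sets in a semialgebraic family have a uniformly bounded number of connected components.

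**STEP 1: SMALL VALUES.** Let $f$ be a semialgebraic function on a subset of $\mathcal A$. We claim that $|\{0<|f|\le x\}|\le Cx^c$ for $x\le1$, where $C$ and $c>0$ depend on $f$.

Divide $Q(A,y)$ by the largest power of $y$ that divides it. Then $Q(\cdot,0)\not\equiv0$, and $Q(A,f(A))=0$ still holds wherever $f\ne0$. Thus $0<|f(A)|\le x$ implies $|Q(A,0)|\le Cx$, and (3) gives the claim.

**STEP 2: PREIMAGES.** Suppose also that $f$ is not constant on any nonempty open set. We claim that $|\{f\in E\}|\le C|E|^{c'}$ for some $c'>0$.

Restrict $f$ to an open set of full measure on which it is $C^1$. The set $\{\nabla f=0\}$ has empty interior, so it is null. By Step 1, outside a set of measure $Cx^c$ some partial derivative satisfies $|\partial_lf|>x$. On a line parallel to axis $l$, the solutions of $f=y$ with $|\partial_lf|>x$ are isolated. Their number is therefore bounded, uniformly over the line and $y$. A one-dimensional change of variables and Fubini's theorem give

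$$|\{f\in E\}|\le Cx^c+C|E|/x.$$

Take $x=|E|^{1/2}$ if $0<|E|\le1$, and let $x\to0$ if $|E|=0$. The case $|E|>1$ is trivial.

**STEP 3: ROOTS.** Let $z_1,\dots,z_N$ be the roots, and put

$$\Delta(A)=\prod_kz_k\cdot\prod(z_kz_l-z_{k'}z_{l'}),$$

where the second product runs over ordered pairs of distinct multisets $\{k,l\}\ne\{k',l'\}$. By symmetry, $\Delta$ is a real polynomial in $A$. It is not identically zero, because diagonal matrices $A_l$ can make the roots distinct primes.

If $\Delta(A)\ne0$, the roots are distinct and nonzero. Since $|z|^2=z\bar z$, two of them have equal modulus only if they are conjugate. So $\rho$ and $\cos\omega$ are well-defined semialgebraic functions on $\{\Delta\ne0\}$.

The roots are the zeros of $\det A(z)$, where $A(z)=z^pI-\sum_lA_lz^{p-l}$. For real $x$, the matrix polynomials $x^pA(z/x)$ and $A(z-x)$ have the same form as $A(z)$. The first multiplies the roots by $x$, and the second shifts them by $x$. Hence $\rho$ is not constant on any open set, and $\cos\omega$ is not constant on any open set of cyclical $A$.

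Apply Step 2 to these two functions. The cosine is Lipschitz, $\rho$ is bounded, and the exponential is Lipschitz on sets bounded above. This yields the last two bounds of the lemma.

**STEP 4: COEFFICIENTS.** When the roots are distinct, $\lambda_{j,h}=\sum_kc_{j,k}z_k^h$, and the Vandermonde factorization gives

$$\Gamma_j(A,B):=\det(\lambda_{j,k+l})_{0\le k,l<N}=\prod_kc_{j,k}\prod_{k<l}(z_k-z_l)^2.\tag{4}$$

We check that the polynomial $\Gamma_j(\cdot,B)$ is nonzero for each $B\in\mathcal B$. Let $i$ be the variable in the pair $j$, and let $b\ne0$ be the relevant column of $B$. Choose an invertible $U$ such that $e_i'U$ and $U^{-1}b$ have no zero entry; a generic $U$ will do. Set $A_1=\dots=A_{p-1}=0$ and $A_p=U\,\mathrm{diag}(1,\dots,n)\,U^{-1}$. The roots are then the $p$-th roots of $1,\dots,n$. Each $p$-th root of $l$ has coefficient $(e_i'U)_l(U^{-1}b)_l/p\neq0$, so (4) is nonzero.

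By continuity and compactness, $\inf_{B\in\mathcal B}\sup_{A\in\mathcal A}|\Gamma_j(A,B)|>0$. So (3) and Assumption 1 show that, for $x\le1$ and outside a set of probability $Cx^c$, we have $|\Delta|\ge x$ and $|\Gamma_j|\ge x$ for every $j$.

Suppose these inequalities hold. The roots are bounded, so every factor of $\Delta$ has modulus at least $x/C$. It follows that $|z_k-z_l|\ge x/C$ for $k\ne l$, and that $|z_k|/\rho\le e^{-x/C}$ for each non-dominant root. Cramer's rule, applied to $\lambda_{j,0},\dots,\lambda_{j,N-1}$, gives $|c_{j,k}|\le Cx^{-N^2}$. Then (4) gives $|c_{j,k}|\ge x^{1+N^3}/C$.

Label the dominant root $z_1$. Set $\phi_j=\arg c_{j,1}$. Set $a_j=2|c_{j,1}|$ on $\mathcal C$ and $a_j=|c_{j,1}|$ otherwise. The bounds just obtained show that $\theta\in\mathcal R_t$ with $t=x^{1+N^2+N^3}/C$. This proves the first bound of the lemma. □

### A.2 Auxiliary lemmas

**Lemma 2.** *Let $h\ge t^{-3}$, $s\in\{-1,1\}$ and $\theta\in\mathcal R_t$, with $s\,g_{j,h}(\theta)\ge t$. Then $s\lambda_{j,h}(\theta)\ge t^2\rho(\theta)^h/2$. If also $\theta'\in\mathcal R_t$ and $\rho(\theta')\le e^{-t}\rho(\theta)$, then $s\lambda_{j,h}(\theta)>|\lambda_{j,h}(\theta')|$.*

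*Proof.* Since $t\le1/2$, we have $e^{th}\ge e^{1/t^2}>4t^{-3}$. Hence $|\xi_{j,h}|\le t/2$ on $\mathcal R_t$, which gives the first claim. For the second, $|\lambda_{j,h}(\theta')|\le2t^{-1}e^{-th}\rho(\theta)^h<t^2\rho(\theta)^h/2$. □

For a finite nonempty set $T$ of integers, define the discrepancy

$$D_T(\omega)=\sup_I\left|\frac{\#\{h\in T:h\omega\in I\}}{\#T}-\frac{|I|}{2\pi}\right|,$$

where $I$ ranges over the arcs of $\mathbb R/2\pi\mathbb Z$. For any phase $\phi$, the arc $\{x:s\cos(x+\phi)\ge t\}$ occupies a fraction $\arccos(t)/\pi\ge(1-t)/2$ of the circle. Therefore

$$\frac{\#\{h\in T:s\,g_{j,h}(\theta)\ge t\}}{\#T}\ge\frac{1-t}2-D_T(\omega).\tag{5}$$

The next lemma holds for arbitrary sets of horizons. This is what lets it serve in both the upper and the lower bound.

**Lemma 3.** *After reducing $\beta$, we have $\int_{\mathcal C}D_T(\omega)\,dP\le C(\#T)^{-\beta}$ for all finite nonempty $T$ and all $P\in\mathcal P$.*

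*Proof.* Write $v=\#T$. The Erdős–Turán inequality (Kuipers and Niederreiter (1974), Chapter 2, Theorem 2.5) gives

$$D_T(\omega)\le C\Big(\frac1v+\sum_{k=1}^v\frac1k\Big|\frac1v\sum_{h\in T}e^{\mathrm ikh\omega}\Big|\Big).$$

By orthogonality, each inner average has mean square $1/v$ over $\omega\in[0,2\pi]$. So $\int_0^{2\pi}D_T(\omega)\,d\omega\le Cv^{-1/2}\ln(2v)\le Cv^{-1/3}$. By Markov's inequality, $\{D_T>v^{-1/6}\}$ has measure at most $Cv^{-1/6}$. Lemma 1 then bounds the integral in the statement by $v^{-1/6}+Cv^{-\beta/6}$. □

From now on, fix $\beta\le1/3$ for which Lemmas 1 and 3 both hold.

**Lemma 4.** *Let $r>0$, $G=\mathcal C\cap\mathcal R_t\cap\{\rho>r\}$ and $u=P(G)>0$. There is a nonrandom set $X$ of at most $Ct^{-1/\beta}$ horizons, containing all $h<t^{-3}$, such that*

$$P(G\cap\{s\,g_{j,h}\ge t\})\ge u/2-t\qquad\text{for all }h\notin X\text{ and all }j,s.\tag{6}$$

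*Moreover, let $k\ge1$ be an integer. Outside an event of probability at most*

$$\Pr(\mathrm{Bin}(M,u)<k)+2JH\,2^{-k}e^{2tk/u},$$

*the band covers every $\theta\in\mathcal R_t$ with $\rho\le e^{-t}r$, at every $h<H$ not in $X$.*

*Proof.* Fix $(j,s)$, and let $T$ be a finite nonempty set of horizons at which the inequality in (6) fails. Integrating (5) over $G$ gives

$$u/2-t>u(1-t)/2-C(\#T)^{-\beta}.$$

Hence $\#T\le(2C/t)^{1/\beta}$. Let $X$ consist of all such horizons, for all $(j,s)$, together with all $h<t^{-3}$.

Now condition on which draws fall in $G$, and suppose there are at least $k$ of them. They are i.i.d. from $P(\cdot\mid G)$. For $h\notin X$, (6) shows that the probability that none has $s\,g_{j,h}\ge t$ is at most $(1/2+t/u)^k\le2^{-k}e^{2tk/u}$. Take a union bound over $(j,s,h)$ and apply Lemma 2. □

**Lemma 5.** *Outside an event of probability at most $8Je^{-tM}$, the points $\theta\notin\mathcal C$ that are missed at some $h\ge t^{-3}$ have mass at most $Ct^\beta$.*

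*Proof.* Fix $(j,s,\tau)$ and let $\mathcal D=\mathcal D_{j,s,\tau}\cap\mathcal R_t$. If $P(\mathcal D)\le2t$, count all of $\mathcal D$ as missed. Otherwise choose $r_-<r_+$ so that $\mathcal D\cap\{\rho<r_-\}$ and $\mathcal D\cap\{\rho>r_+\}$ each have mass $t$. With probability at least $1-2e^{-tM}$, these sets contain draws $\theta_-$ and $\theta_+$ respectively.

Let $\theta\in\mathcal D$ satisfy $e^tr_-\le\rho\le e^{-t}r_+$. By Lemma 2,

$$s\lambda_{j,h}(\theta_-)<s\lambda_{j,h}(\theta)<s\lambda_{j,h}(\theta_+)$$

at every $h\ge t^{-3}$ of parity $\tau$. The rest of $\mathcal D$ has mass at most $2t+Ct^\beta$, by Lemma 1. Sum over the $4J$ triples and add $P(\mathcal R_t^c)$. □

The last lemma is the usual argument for rectangles, as in MN.

**Lemma 6.** *Let $X$ be a nonrandom finite set of horizons and let $x\in(0,1)$. Outside an event of probability at most $2J\,\#X\,e^{-xM}$, the points missed at some $h\in X$ have mass at most $2J\,\#X\,x$.*

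*Proof.* Let $Y=\pm\lambda_{j,h}$ and $y_0=\inf\{y:P(Y>y)\le x\}$. Then $P(Y>y_0)\le x\le P(Y\ge y_0)$. Some draw has $Y\ge y_0$, except with probability at most $e^{-xM}$. Sum over both signs, all $j$, and all $h\in X$. □

### A.3 Proof of Theorem 1

By enlarging $C$, we may assume that $M$ is large. Put

$$t=M^{-\beta/4},\qquad k=\lceil\log_2H+5tM\rceil,\qquad u=k/M+t.$$

Then $t^{-1/\beta}=M^{1/4}$ and $tM\ge t^2M\ge M^{5/6}$.

**CYCLICAL POINTS:** If $P(\mathcal C\cap\mathcal R_t)\le u$, count this whole set as missed and let $X=\{h:h<t^{-3}\}$. Otherwise choose $r$ so that the set $G$ of Lemma 4 has mass $u$, and take $X$ from that lemma. By Hoeffding's inequality and $k/u\le M$, the exceptional event of Lemma 4 has probability at most

$$e^{-2t^2M}+2J\,2^{-5tM}e^{2tM}\le e^{-2t^2M}+2Je^{-tM}.$$

Off this event, a cyclical point that is missed at some $h<H$ outside $X$ lies in $G$, in $\mathcal R_t^c$, or in $\{e^{-t}r<\rho\le r\}$. In both cases, Lemma 1 bounds the mass of such points by $u+Ct^\beta$.

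**OTHER POINTS:** By Lemma 5, the non-cyclical points missed outside $X$ have mass at most $Ct^\beta$, except with probability $8Je^{-tM}$.

**EXCEPTIONAL HORIZONS:** We have $\#X\le CM^{1/4}$. By Lemma 6 with $x=M^{-1/3}$, the points missed at a horizon in $X$ have mass at most $CM^{-1/12}$, except with probability $CM^{1/4}e^{-M^{2/3}}$.

The exceptional probabilities sum to at most $Ce^{-\sqrt M}$. Since $u\le(\log_2H)/M+6t+1/M$, the theorem holds with $\gamma=\beta^2/4$. □

### A.4 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2(i).** Again we may assume that $M$ is large. Fix $(j,s,\tau)$ with $\rho_{j,s,\tau}=\rho_*$. Choose $r\ge\rho_*$ so that $G=\mathcal C\cap\{\rho>r\}$ has mass $u$. Put

$$t=M^{-3/\beta},\qquad k=\lfloor\log_2(Ht^3/16)\rfloor.$$

Since $\log_2(16t^{-3})\le C\ln M$, it is enough to prove that

$$\Pr(L_{M,H}\ge u-1/M)\ge\Pr(\mathrm{Bin}(M,u)\le k)-C/M.$$

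This is trivial if $k<0$, so assume $H\ge16t^{-3}$.

**SURVIVING HORIZONS:** Let $T_0$ be the set of horizons of parity $\tau$ in $[t^{-3},H)$. Then $\#T_0\ge H/4$. Reveal the draws in order. If $\theta_m$ is one of the first $k$ draws to fall in $G$, set

$$T_m=\{h\in T_{m-1}:-s\,g_{j,h}(\theta_m)\ge t\}.$$

Otherwise set $T_m=T_{m-1}$.

Call step $m$ *bad* if $\#T_{m-1}\ge1/t$, $\theta_m\in\mathcal C$, and $D_{T_{m-1}}(\omega(\theta_m))>1/(4M)$. The set $T_{m-1}$ is independent of $\theta_m$. By Lemma 3 and Markov's inequality, step $m$ is bad with probability at most $4M\cdot Ct^\beta\le C/M^2$.

Suppose no step is bad. By (5) and $t\le1/(2M)$, each reduction of a set of size at least $1/t$ keeps a fraction at least $(1-1/M)/2$. There are at most $\min\{k,M\}$ reductions. By induction, for every $m\le M$,

$$\#T_m\ge\frac H4\,2^{-k}(1-1/M)^M\ge\frac{H2^{-k}}{16}\ge\frac1t.\tag{7}$$

**BOUND ON THE ERROR:** Let $\mathcal E$ be the event on which all of the following hold:

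- no step is bad;
- all $M$ draws lie in $\mathcal R_t$;
- no draw lies in the null set $\mathcal D_{j,s,\tau}\cap\{\rho>r\}$;
- at most $k$ draws lie in $G$.

Then $\Pr(\mathcal E)\ge\Pr(\mathrm{Bin}(M,u)\le k)-C/M$.

Fix a sample in $\mathcal E$ and let $h\in T_M$. Every draw with $\rho>r$ has $-s\,g_{j,h}\ge t$. For a cyclical draw this holds by construction. Any other such draw lies in $\mathcal D_{j,-s,\tau}$. By Lemma 2, all these draws have $s\lambda_{j,h}<0$.

Now take $\theta\in\mathcal C\cap\mathcal R_t$ with $\rho\ge e^tr$ and $D_{T_M}(\omega)<1/4$. By (5), some $h\in T_M$ has $s\,g_{j,h}(\theta)\ge t$. By Lemma 2, $s\lambda_{j,h}(\theta)$ is positive and exceeds $|\lambda_{j,h}(\theta_m)|$ for every draw with $\rho(\theta_m)\le r$. It therefore exceeds $s\lambda_{j,h}(\theta_m)$ for all $m\le M$, so $\theta$ is missed.

By Lemma 1, Lemma 3 and (7), such points $\theta$ have mass at least $u-Ct^\beta\ge u-1/M$. □

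**Proof of Theorem 2(ii).** The sequence $L_{M,\infty}$ is nonincreasing, so it suffices to prove convergence in probability. If $\epsilon^*(P)>0$, take $u=\epsilon^*(P)$ in part (i) and let $H\to\infty$. This gives

$$\Pr(L_{M,\infty}\ge\epsilon^*(P)-1/M)\ge1-C/M.$$

For the upper bound, let $t=M^{-\beta/4}$ and $X=\{h:h<t^{-3}\}$. As in A.3, Lemmas 1, 5 and 6 show that points outside $\mathcal C\cap\mathcal R_t$, and points missed in $X$, contribute an error that tends to zero in probability. If $\rho_*=0$ this completes the proof, since then $\epsilon^*(P)=P(\mathcal C)$.

Otherwise fix $0<r<\rho_*$. Each of the $4J$ sets $\mathcal D_{j,s,\tau}\cap\mathcal R_t\cap\{\rho>r\}$ has mass bounded away from zero for large $M$. With probability tending to one, each contains a draw. By Lemma 2, every $\theta\in\mathcal R_t$ with $\rho\le e^{-t}r$ is then covered at all $h\notin X$. Hence $\lim_M L_{M,\infty}\le P(\mathcal C\cap\{\rho>r\})$ almost surely. Let $r\uparrow\rho_*$ along a sequence. □

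**Proof of Corollary 1.** Suppose $M$ is at least the maximum in (i). Then $(\log_2H)/M+CM^{-\gamma}\le(1-\eta/2)\epsilon$ and $Ce^{-\sqrt M}\le\delta$, so Theorem 1 proves (i). Letting $H\to\infty$ and then $\eta\to0$ gives the upper bound in (ii).

For the lower bound, take $\epsilon<u<u'<\epsilon^*(P)$ and $M=\lfloor(\log_2H)/u'\rfloor$. By Theorem 2(i) and the law of large numbers, $\Pr(L_{M,H}\ge\epsilon)\to1$ as $H\to\infty$. So $m_P(\epsilon,\delta,H)>M$ for large $H$. Let $u'\downarrow\epsilon$. Part (iii) follows from Theorem 2(ii). □

### A.5 Proof of Theorem 3

Constants may now depend on $P$ and $\epsilon$, and we may assume that $M$ is large. Write $\ell=\log_2H$. Since $\epsilon^*(P)=1$, Theorem 2(i) gives

$$\Pr(L_{M,H}\ge\epsilon)\ge\Pr\big(\mathrm{Bin}(M,\epsilon+1/M)\le\ell-C\ln M\big)-C/M.\tag{8}$$

For the reverse inequality we apply Lemma 4 at two scales.

**FIXED SCALE:** Choose $0<r_1<r_2$ with $P(\rho>r_1)=\epsilon/2$ and $P(\rho>r_2)=\epsilon/4$. Fix $t_0$ so small that $P(\mathcal R_{t_0}\cap\{\rho>r_2\})\ge4t_0$. By (6) and Lemma 2, all but finitely many $h$ satisfy

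$$P(s\lambda_{j,h}\ge t_0^2r_2^h/2)\ge t_0\qquad\text{for all }j,s.$$

Let $\bar r=(r_1+r_2)/2$. The set $\{A\in\mathcal A:\rho\le r_1\}$ is compact, so the resolvent of $F(A)$ is uniformly bounded over this set on the circle $|z|=\bar r$. Cauchy's formula gives $|\lambda_{j,h}(\theta)|\le C\bar r^{\,h}$ whenever $\rho(\theta)\le r_1$.

Hence there is a finite set $X_0$, independent of $M$ and $H$, with the following property. At each $h\notin X_0$, the band covers all $\theta$ with $\rho\le r_1$, except with probability $2Je^{-t_0M}$.

**FINE SCALE:** Put

$$t=M^{-3/\beta},\qquad u=\epsilon-(2J\,\#X_0+1)\frac{\ln M}M,\qquad k=\lceil\log_2(HM)\rceil.$$

Suppose first that $k\le M$. Choose $r$ so that the set $G$ of Lemma 4 has mass $u$. Since $u>\epsilon/2$, we have $r<r_1$. Also $2JH2^{-k}e^{2tk/u}\le C/M$.

The set $X$ of Lemma 4 has size polynomial in $M$, so the fixed-scale bound can be summed over $X\setminus X_0$. It follows that, outside an event of probability $\Pr(\mathrm{Bin}(M,u)<k)+C/M$, every $\theta\in\mathcal R_t$ with $\rho\le e^{-t}r$ is covered at all $h<H$ outside $X_0$. The other points have mass at most $u+CM^{-3}$.

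Apply Lemma 6 to $X_0$ with $x=(\ln M)/M$. Outside a further event of probability $C/M$, the total error is at most $u+CM^{-3}+2J\,\#X_0(\ln M)/M<\epsilon$. Therefore

$$\Pr(L_{M,H}\ge\epsilon)\le\Pr\big(\mathrm{Bin}(M,u)<k\big)+C/M.\tag{9}$$

If $k>M$, inequality (9) is trivial.

**NORMAL APPROXIMATION:** In both (8) and (9), the success probability is $\epsilon+O(\ln M/M)$ and the cutoff is $\ell+O(\ln M)$. By the Berry–Esseen theorem, both binomial probabilities equal

$$\Phi\Big(\frac{\ell-\epsilon M}{\sqrt{\epsilon(1-\epsilon)M}}\Big)+O\Big(\frac{\ln M}{\sqrt M}\Big),$$

uniformly in $\ell$. This proves the first claim.

For the second, let $z=\Phi^{-1}(1-\delta)$ and $M=(\ell+z\sqrt{(1-\epsilon)\ell})/\epsilon+x$, with $x=O(\ln\ell)$. The argument of $\Phi$ in the theorem is then

$$z+\frac{\epsilon x}{\sqrt{(1-\epsilon)\ell}}+O(\ell^{-1/2}).$$

Take $x=\pm C'\ln\ell+O(1)$ with $C'$ large and $M$ an integer. For large $\ell$, $\Pr(L_{M,H}<\epsilon)$ is above $1-\delta$ with the plus sign and below it with the minus sign. Monotonicity in $M$ completes the proof. □

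### A.6 Proof of Theorem 4

Constants may now depend on $(A,\Sigma,\alpha,\delta)$. Write $\lambda_{j,h}=f_{j,h}'q$, where $f_{j,h}=\Sigma^{1/2}\Psi_h'e_j$.

**LONG-RUN DIRECTIONS:** By Steps 2 to 4 of Lemma 1, almost every $A$ has the following properties. First, $\Delta(A)\ne0$. Second, $\Gamma_j(A,I)\ne0$ for all $n^2$ variable-shock pairs. Third, $\omega/\pi$ is irrational if $A$ is cyclical. We may also assume that $A_1'e_1$ is not parallel to $e_1$, so that $f_{1,0}$ and $f_{1,1}$ are linearly independent.

Then $\Psi_h=\sum_kR_kz_k^h$, where each $R_k$ is a block of a rank-one spectral projector. For the dominant root, $R_1=vw'$, where $v,w\in\mathbb C^n$ have no zero entries and can be taken real if the root is real. Let $V$ be the real span of $\Sigma^{1/2}\mathrm{Re}\,w$ and $\Sigma^{1/2}\mathrm{Im}\,w$. For a real dominant root, $\dim V=1$.

We claim that $\dim V=2$ for almost every cyclical $A$. The recursion $\Psi_h=\sum_l\Psi_{h-l}A_l$ gives $w'A(z_1)=0$. So if $\dim V=1$, there are a real unit vector $x$ and a non-real $z$ with $x'A(z)=0$. This is impossible for $p=1$. For $p\ge2$ and given $(x,z)$, it imposes $2n$ independent real affine constraints on $A$. The pair $(x,z)$ has only $n+1<2n$ degrees of freedom, so these $A$ form a null set.

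For some $\kappa<1$, we have

$$\rho^{-h}f_{j,h}=(\dim V)\,\Sigma^{1/2}\mathrm{Re}(v_je^{\mathrm ih\omega}w)+O(\kappa^h).$$

The leading term lies in $V$, and its norm is bounded away from zero and infinity. So for large $h$, the direction $u_{j,h}=f_{j,h}/\|f_{j,h}\|$ is within $C\kappa^h$ of a unit vector of $V$. In the cyclical case, every unit vector of $V$ is a limit point of $(u_{1,h})_h$, because $\omega/\pi$ is irrational.

Let $\bar q$ be the projection of $q$ on $V$. If $n>\dim V$, its density under $\sigma$ is proportional to

$$(1-\|x\|^2)^{(n-\dim V)/2-1}\quad\text{on the unit ball of }V.\tag{10}$$

**Proof of the upper bounds.** Let $n>\dim V$ and $P\in\mathcal Q_\alpha$. The exponent in (10) is at least $-1/2$, so $P(\bar q\in E)\le C|E|^{1/2}$ for Borel sets $E\subseteq V$. Let $\Pi_M$ be the convex hull of $\bar q_1,\dots,\bar q_M$, and let $W_M$ be its number of vertices.

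For $h\ge C\ln M$, each $u_{j,h}$ is within $M^{-2}$ of a unit vector of $V$. If $q$ is missed at such a horizon, then $\bar q$ lies outside $\Pi_M$ or within $2M^{-2}$ of its boundary. The boundary strip has measure at most $CM^{-2}$, and hence probability at most $C/M$.

By exchangeability, a new draw falls outside $\Pi_M$ with probability at most $\mathbb EW_{M+1}/(M+1)$, as in Efron (1965). For the same reason, it is missed at any one given horizon with probability at most $2J/(M+1)$. Thus

$$\mathbb EL_{M,\infty}\le\frac{C\ln M+\mathbb EW_{M+1}}{M}.\tag{11}$$

If $\dim V=1$, then $W_M\le2$.

Suppose $\dim V=2$. Valtr (1995) shows that $k\ge3$ independent uniform points in a square are in convex position with probability $\big(\binom{2k-2}{k-1}/k!\big)^2\le16^k/k!^2$. Consider a part of the unit disc on which the density of $\bar q$ is at most $K_0$, where $K_0\ge1$. Compare this density with the uniform one on $[-1,1]^2$. The probability that some $k$ of the $M$ points lie in that part and are in convex position is at most

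$$\binom Mk(4K_0)^k\frac{16^k}{k!^2}\le\Big(\frac{64e^3K_0M}{k^3}\Big)^k.$$

The expected number of vertices in that part is therefore at most $C(K_0M)^{1/3}$.

For $n\ge4$ the density is bounded, so $\mathbb EW_M\le CM^{1/3}$. For $n=3$, use the part $\{1-\|x\|^2\ge1/M\}$, where we may take $K_0=C\sqrt M$. On average at most $C\sqrt M$ points fall outside it. So $\mathbb EW_M\le C\sqrt M$.

In the three cases, (11) is at most $CM^{-1}\ln M$, $CM^{-2/3}$ and $CM^{-1/2}$. Markov's inequality gives the upper bounds.

**Proof of the lower bounds.** Call $\{q:u'q>x\}$ a *cap* if $u$ is one of the $u_{1,h}$ or a limit point of them. If a cap contains no draw, each of its points satisfies $u'q>\max_mu'q_m$. This strict inequality also holds for some $u_{1,h}$, so the point is missed.

Suppose there are $k$ caps, disjoint up to $P$-null sets, each of mass $(1-\delta)/(4M)$. The expected number that contain a draw is at most $k(1-\delta)/4$. By Markov's inequality, at least half are empty with probability at least $(1+\delta)/2>\delta$. Hence

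$$m_P(\epsilon,\delta,\infty)>M\qquad\text{whenever}\qquad\epsilon\le\frac{k(1-\delta)}{8M}.\tag{12}$$

*Real root.* Take $P=\sigma$. Let $y_h$ be the component of $\rho^{-h}f_{1,h}$ orthogonal to $V$. This sequence tends to zero and is not identically zero. It satisfies a linear recurrence of order $N$, which can be run backward because no root is zero. So $Y_h=\max_{0\le l<N}\|y_{h+l}\|$ satisfies $Y_{h+1}\ge Y_h/C>0$.

For large $h$, $\mathrm{dist}(u_{1,h},V)$ is within a constant factor of $\|y_h\|$. Consequently there is $c_0\in(0,1)$ such that, for every small $x$, the interval $[c_0x,x]$ contains one of these distances. Taking $x=(c_0/2)^l$ for successive $l$ gives at least $(\ln M)/C$ directions that are pairwise $M^{-1/n}$ apart. Caps of mass $O(1/M)$ have radius $O(M^{-1/(n-1)})$, so the caps around these directions are disjoint for large $M$. Thus (12) applies with $k\ge(\ln M)/C$.

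*Complex root, $n\ge4$.* Choose $R<1$ with $\sigma(\|\bar q\|\le R)=\alpha$, and let $P$ be $\sigma$ conditioned on this event. By (10), $\bar q$ has a rotation-invariant density that is bounded below on the disc of radius $R$. A circular segment subtending an angle $x$ has area of order $x^3$. So (12) applies with $k\ge M^{1/3}/C$.

*Complex root, $n=3$.* Take $P=\sigma$, or $\sigma$ conditioned on any set whose interior meets $V$. Caps of mass $O(1/M)$ have radius $O(M^{-1/2})$. Centering them along an arc of the unit circle of $V$ inside that set gives $k\ge\sqrt M/C$.

Solving (12) for $M$ gives the three finite lower bounds.

*Complex root, $n=2$.* Take $P=\sigma$. Every unit vector is a limit point of $(u_{1,h})_h$. Any $q$ that is not a draw satisfies $q'q>\max_mq'q_m$, and is therefore missed. So $L_{M,\infty}=1$ for every $M$. □
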